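\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\theoremstyle{definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\gK}{\mathbf{g}_{\mathcal{K}}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}

\begin{document}

\title{Convergence of Spectrum Breathing:\\ A Short Proof by Mean-Square Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\emph{Spectrum Breathing} shields over-the-air \emph{Federated Learning} (FL) from interference by pruning gradients and spreading the remaining coefficients over the freed bandwidth.
The main theorem of Wang, Huang, and Eldar bounds the probability that the resulting algorithm fails to reach a ball around the optimal model.
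Its proof is a chain of five lemmas built on an imported logarithmic rate supermartingale.
We give a short, self-contained proof that needs no such construction.
By the triangle inequality, each round multiplies the mean squared distance to the optimum by at most an explicit factor, as long as the model is outside the ball.
Multiplying these factors gives an exponential bound on the failure probability, and the inequality $t\leq e^t$ turns it into the original theorem with the same constants.
The proof also shows that the fading penalty in the original denominator can be deleted.
\end{abstract}

\section{Introduction}

\emph{Federated Learning} (FL) trains a shared model from gradients computed at mobile devices.
In \emph{Over-the-Air FL} (AirFL), the devices transmit simultaneously and the channel adds up their gradients \cite{AG}.
The transmission is uncoded, so any interference enters the model update directly.
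As a remedy, Wang, Huang, and Eldar \cite{WHE} proposed \emph{Spectrum Breathing}.
Each device keeps a random fraction $1/G$ of its gradient and spreads every retained coefficient over $G$ chips, where $G$ is called the \emph{breathing depth}.
The resulting algorithm is termed AirBreathing FL.
Its design rests on a bound on the probability of failing to converge \cite[Theorem 1]{WHE}, and our purpose is to simplify the proof of that bound.

The existing proof, which is the only one known to us, uses the \emph{rate supermartingales} of De Sa, Zhang, Olukotun, and R\'e \cite{DeSa}.
This method has also been applied to \emph{Stochastic Gradient Descent} (SGD) in shared memory \cite{ADK}, to sparsified SGD \cite{Sparse}, and to analog gradient aggregation \cite{AG}.
These works share a common plan.
A piecewise-logarithmic potential is shown to yield a supermartingale for ideal SGD and to be Lipschitz continuous.
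The actual algorithm is then compared with ideal SGD, and the potential is corrected to obtain a second supermartingale.
For AirBreathing FL, the comparison further involves an inverse moment of the binomial distribution, since fading silences a random set of devices.

A different line of work, known as \emph{drift analysis}, estimates the hitting times of random processes \cite{Hajek}.
When the expected distance to a target shrinks by a fixed factor per step, the process is said to have \emph{multiplicative drift} \cite{DJW}.
Doerr and Goldberg \cite{DG} observed that such a process needs no logarithmic potential: iterating the contraction and applying Markov's inequality already gives an exponential tail (see also \cite[Theorem 5]{LS}).
We borrow this idea.
The point of the present paper is that pruning, interference, and fading can all be absorbed into one contraction factor per round, and that these factors reproduce the constants of \cite{WHE}.

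This leads to two contributions.
\begin{itemize}
\item \textbf{Short Convergence Proof:}
We derive \cite[Theorem 1]{WHE} from the system model by one triangle inequality and one induction.
No lemma of \cite{WHE} or \cite{DeSa}, and no drift theorem, is invoked.
\item \textbf{Stronger Guarantee:}
The same steps give a bound that decays exponentially in the quantity to which the original bound is inversely proportional.
They also remove its fading penalty and do not require independence between devices.
\end{itemize}

Sec.~\ref{sec:model} recalls the models and metrics.
Sec.~\ref{sec:analysis} states the results and compares the two proofs, and Sec.~\ref{sec:conclusion} concludes.
The complete proof is in Appendices~\ref{app:step}--\ref{app:main}.

\section{Models and Metrics}\label{sec:model}

The system is that of \cite{WHE}, with one server and $K$ devices.
We write $\E_n$ for the expectation given the history before round $n$, and $\ind{\cdot}$ for an indicator.
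Relations between random variables hold almost surely.

\subsection{Learning Model}

The server minimizes a loss $F:\mathbb{R}^D\to\mathbb{R}$, starting from a fixed model $\w(0)$.
In round $n\in\{0,\dots,N-1\}$, device $k$ computes an estimate $\g_k(n)$ of $\g(n)=\nabla F(\w(n))$.
The model is then updated as
\begin{equation}\label{eq:update}
\w(n+1)=\w(n)-\eta\,\mathbf{y}'(n),
\end{equation}
where $\eta>0$ is the learning rate and $\mathbf{y}'(n)$ is the receiver output.

\subsection{Communication Model}

A device transmits if its channel gain passes a threshold, which happens with probability $\xi_a\in(0,1]$.
Given the history, the set $\K(n)$ of active devices is independent of the local gradients.
The receiver of \cite{WHE} divides by $|\K(n)|$, so only rounds with $\K(n)\neq\emptyset$ are counted.
Its target is the average
\begin{equation}
\gK(n)=\frac{1}{|\K(n)|}\sum_{k\in\K(n)}\g_k(n),
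\end{equation}
whose norm is denoted by $\alpha(n)=\|\gK(n)\|$.

The breathing depth $G_n$ is set before round $n$ and may depend on the history.
The server draws a uniformly random set $\psi_n$ of $D/G_n$ coordinates, independently of the current gradients and channels.
The overall effect of the transceiver is \cite[Sec. IV]{WHE}
\begin{equation}\label{eq:output}
[\mathbf{y}'(n)]_d=
\begin{cases}
[\gK(n)]_d+[\widehat{\mathbf{z}}(n)]_d, & d\in\psi_n,\\
0, & d\notin\psi_n.
\end{cases}
\end{equation}
Given the history, gradients, channels, and $\psi_n$, each entry of the interference $\widehat{\mathbf{z}}(n)$ is a centered Gaussian variable with variance
\begin{equation}\label{eq:variance}
\frac{P_I V^2(n)}{P_0 G_n|\K(n)|^2}.
\end{equation}
Here $P_0/P_I$ is the receive \emph{Signal-to-Interference Ratio} (SIR), and $V^2(n)$ is the variance of the gradient entries used to normalize the transmitted symbols.

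\subsection{Performance Metric}

The quality of round $n$ is measured by the \emph{air-interface error} of \cite{WHE}, assumed finite:
\begin{equation}\label{eq:beta}
\beta_n=\Big(1-\frac{1}{G_n}\Big)\E_n[\alpha^2(n)]
+\frac{DP_I}{G_n^2P_0}\E_n\!\left[\frac{V^2(n)}{|\K(n)|^2}\right].
\end{equation}
Its two terms are due to pruning and interference, respectively.

\section{Convergence Analysis of AirBreathing Federated Learning}\label{sec:analysis}

We first recall the assumptions and the theorem of \cite{WHE}, and then obtain the theorem from two lemmas.

\subsection{Assumptions, Definitions, and Known Results}

\begin{Assumption}\label{as:convex}
$F$ is differentiable and $c$-strongly convex, with minimizer $\w^*$.
Only the standard consequence
\begin{equation}\label{eq:convex}
(\w-\w^*)^T\nabla F(\w)\geq c\|\w-\w^*\|^2
\end{equation}
will be used.
\end{Assumption}

\begin{Assumption}\label{as:region}
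For a given $\varepsilon>0$, training starts outside the success region $\mathcal{S}=\{\w:\|\w-\w^*\|^2\leq\varepsilon\}$.
(Otherwise it has succeeded already.)
\end{Assumption}

\begin{Assumption}\label{as:grad}
For all $n$ and $k$:
\begin{itemize}
\item[(a)] $\E_n\|\g_k(n)\|^2<\infty$ and $\E_n[\g_k(n)]=\g(n)$;
\item[(b)] until $\mathcal{S}$ is reached, $\E_n\|\g_k(n)-\g(n)\|^2\leq\sigma_g^2$ and $\|\g(n)\|^2\leq\zeta^2$.
\end{itemize}
As in \cite{WHE}, $\mathbb{G}^2$ denotes a constant with $\mathbb{G}^2\geq\zeta^2+\sigma_g^2$.
\end{Assumption}

\begin{Definition}\label{def:failure}
Let $r_n=\|\w(n)-\w^*\|$.
The event of \emph{failure} up to round $n$ is
\begin{equation}
F_n=\{r_i^2>\varepsilon\ \text{ for all } i\leq n\}.
\end{equation}
The \emph{accumulated error} is $\beta_\Sigma=\sum_{n=0}^{N-1}\sqrt{\beta_n}$.
If this sum is random, $\beta_\Sigma$ denotes any constant that bounds it on $F_N$.
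\end{Definition}

In this notation, Theorem 1 of \cite{WHE} states that
\begin{equation}\label{eq:original}
\Pr\{F_N\}\leq
\frac{\varepsilon\log(e\,r_0^2/\varepsilon)}
{(2c\varepsilon-\eta\mathbb{G}^2-\phi)\,\eta N-2\eta\sqrt{\varepsilon}\,\beta_\Sigma},
\end{equation}
where the \emph{fading penalty} is
\begin{equation}
\phi=2\sqrt{\frac{(2-\xi_a)\varepsilon}{K\xi_a}}\,\sigma_g.
\end{equation}
Its condition on the learning rate says exactly that the denominator in \eqref{eq:original} is positive.\footnote{We correct two misprints in \cite{WHE}. The theorem has $M$ in place of $K$. The first term of the quantity $u(n)$ in the learning-rate condition is printed without the square root that it has in its derivation and in the theorem. Neither affects our proof, which uses only $\phi\geq0$.}

The notation of \cite{WHE} leaves the conditioning on the history implicit.
Its supermartingale inequalities use the moments in conditional form, as we do.
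This is not an extra restriction that could be dropped: with moments averaged over histories, \eqref{eq:original} is false (Appendix~\ref{app:examples}).

\subsection{Convergence Analysis}

The idea is to view \eqref{eq:update} as an SGD step along $\gK(n)$ plus an error of mean square $\eta^2\beta_n$.
Whichever devices are active, $\gK(n)$ is unbiased, so it need not be compared with the average over all devices.
The step and the error are combined by the triangle inequality.
Outside $\mathcal{S}$ we have $1<r_n/\sqrt{\varepsilon}$, which makes every additive term multiplicative.
The resulting \emph{contraction exponent}, which may have either sign, is
\begin{equation}\label{eq:delta}
\delta_n=2\eta c-\frac{\eta^2}{\varepsilon}\E_n[\alpha^2(n)]-2\eta\sqrt{\frac{\beta_n}{\varepsilon}}.
\end{equation}
Both lemmas below hold under Assumptions~\ref{as:convex}, \ref{as:region}, and \ref{as:grad}(a).

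\begin{Lemma}\label{lem:step}
On the event $F_n$,
\begin{equation}
\E_n[r_{n+1}^2]\leq e^{-\delta_n}r_n^2.
\end{equation}

\noindent\emph{Proof.} Given in Appendix~\ref{app:step}.
\end{Lemma}

Multiplying these factors over the rounds shows that failure and a large total exponent rarely occur together.

\begin{Lemma}\label{lem:product}
For every $N$,
\begin{equation}
\E\left[\ind{F_N}\,e^{\delta_0+\dots+\delta_{N-1}}\right]\leq r_0^2/\varepsilon.
\end{equation}

\noindent\emph{Proof.} Given in Appendix~\ref{app:product}.
\end{Lemma}

It remains to insert the constants $\mathbb{G}^2$ and $\beta_\Sigma$.

\begin{Theorem}\label{thm:main}
Let Assumptions~\ref{as:convex}--\ref{as:grad} hold, and put
\begin{equation}
\Delta=(2c\varepsilon-\eta\mathbb{G}^2)\,\eta N-2\eta\sqrt{\varepsilon}\,\beta_\Sigma.
\end{equation}
Then AirBreathing FL satisfies
\begin{equation}\label{eq:exp}
\Pr\{F_N\}\leq\frac{r_0^2}{\varepsilon}\,e^{-\Delta/\varepsilon}
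\end{equation}
and, if $\Delta>0$,
\begin{equation}\label{eq:poly}
\Pr\{F_N\}\leq\frac{\varepsilon\log(e\,r_0^2/\varepsilon)}{\Delta}.
\end{equation}
In particular, \eqref{eq:original} holds whenever its denominator is positive.

\noindent\emph{Proof.} Given in Appendix~\ref{app:main}.
\end{Theorem}

The breathing depths enter \eqref{eq:exp} only through $\beta_\Sigma$, so the criterion that \cite{WHE} uses to optimize them is unchanged.
The guarantee, however, improves.
When $\Delta$ grows linearly in $N$, a failure probability $\rho$ is certified after $\mathcal{O}(\log(1/\rho))$ rounds instead of $\mathcal{O}(1/\rho)$.

Compared with the proof in \cite{WHE}, ours is simpler in three respects.
First, it works with the distance itself.
The logarithmic potential, its supermartingale property, and its Lipschitz constant (Lemma 1 there, imported from \cite{DeSa}) are not needed.
Second, it takes the average over active devices as the reference.
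This removes the comparison with full participation and the binomial moment (Lemma 3 there), together with $\phi$.
Third, it discards a run as soon as the run succeeds.
The corrected supermartingale and its analysis on the success and failure events (Lemmas 4 and 5 there) give way to a one-line induction on a nonnegative quantity.

The individual steps have precedents.
The identity \eqref{eq:mse} below is \cite[Lemma 2]{WHE}, which we derive again, and its pruning part is familiar from sparsified SGD \cite{SCJ}.
The expansion \eqref{eq:sgd} is the classical one for SGD, and the use of $r_n^2>\varepsilon$ in it also underlies \cite{DeSa}.
Separating a gradient error by the triangle inequality is common for inexact gradient methods \cite{SRB}.
Lemma~\ref{lem:product} is the argument of \cite{DG} with a factor that varies over rounds.

\begin{Remark}[Unbounded Gradients]
Assumption~\ref{as:grad}(b) is inherited from \cite{WHE} and is restrictive.
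A strongly convex loss has unbounded gradients \cite{Nguyen}, and Gaussian interference can move the model arbitrarily far.
Lemma~\ref{lem:product} uses neither this assumption nor $\beta_\Sigma$, and it gives
\begin{equation}
\Pr\Big\{F_N\ \text{and}\ \sum_{n<N}\delta_n\geq t\Big\}\leq\frac{r_0^2}{\varepsilon}\,e^{-t},\quad t\in\mathbb{R}.
\end{equation}
Thus, for arbitrary constants $\mathbb{G}^2$ and $\beta_\Sigma$, the bounds of Theorem~\ref{thm:main} still apply to the event that a run fails while satisfying $\max_{n<N}\E_n[\alpha^2(n)]\leq\mathbb{G}^2$ and $\sum_{n<N}\sqrt{\beta_n}\leq\beta_\Sigma$.
\end{Remark}

\section{Conclusion}\label{sec:conclusion}

We have shown that the convergence theorem for spectrum breathing follows from a mean-square estimate for a single round.
The direct argument is shorter than the one based on rate supermartingales, and it gives an exponential bound without the fading penalty.

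The transceiver enters the proof only through its mean squared error.
The same argument therefore applies to any AirFL scheme whose output has a known conditional mean squared deviation from an unbiased gradient estimate.

\appendix

\subsection{Proof of Lemma~\ref{lem:step}}\label{app:step}

We omit the round index of vectors.
By \eqref{eq:output}, entry $d$ of $\mathbf{y}'-\gK$ equals $-[\gK]_d$ if $d$ is pruned, which has probability $1-1/G_n$ independently of $\gK$.
The $D/G_n$ retained entries are pure interference with variance \eqref{eq:variance}.
Summing over the entries gives
\begin{equation}\label{eq:mse}
\E_n\|\mathbf{y}'-\gK\|^2=\beta_n.
\end{equation}

The active set is independent of the gradients given the history, so $\E_n[\gK]=\nabla F(\w)$.
Put $a=\eta c-\eta^2\E_n[\alpha^2(n)]/(2\varepsilon)$.
Expanding the square and using \eqref{eq:convex} and $r_n^2>\varepsilon$, we get
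\begin{equation}\label{eq:sgd}
\begin{split}
\E_n\|\w-\w^*-\eta\gK\|^2
&\leq(1-2\eta c)r_n^2+\eta^2\E_n[\alpha^2(n)]\\
&\leq(1-2a)r_n^2.
\end{split}
\end{equation}
In particular $1-2a\geq0$, and hence $\sqrt{1-2a}\leq1-a$.

By \eqref{eq:update}, $r_{n+1}$ is the norm of $(\w-\w^*-\eta\gK)-\eta(\mathbf{y}'-\gK)$.
The triangle inequality for $(\E_n\|\cdot\|^2)^{1/2}$ therefore yields
\begin{equation}
\begin{split}
\sqrt{\E_n[r_{n+1}^2]}
&\leq(1-a)r_n+\eta\sqrt{\beta_n}\\
&\leq\big(1-a+\eta\sqrt{\beta_n/\varepsilon}\big)r_n\\
&=(1-\delta_n/2)\,r_n\leq e^{-\delta_n/2}r_n.
\end{split}
\end{equation}
Squaring proves the lemma. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:product}}\label{app:product}

Let $X_n=\ind{F_n}\,e^{\delta_0+\dots+\delta_{n-1}}\,r_n^2\geq0$.
The history before round $n$ determines $F_n$ and $\delta_0,\dots,\delta_n$.
Since $F_{n+1}\subseteq F_n$, Lemma~\ref{lem:step} gives
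\begin{equation}
\E_n[X_{n+1}]\leq\ind{F_n}\,e^{\delta_0+\dots+\delta_n}\,\E_n[r_{n+1}^2]\leq X_n.
\end{equation}
Hence $\E[X_N]\leq X_0=r_0^2$.
The lemma follows because $r_N^2>\varepsilon$ on $F_N$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Write $p=\Pr\{F_N\}$, $T=\Delta/\varepsilon$, and $L=\log(r_0^2/\varepsilon)>0$.
By convexity, $\alpha^2(n)$ is at most the average of $\|\g_k(n)\|^2$ over $\K(n)$.
Conditioning on $\K(n)$ then shows that $\E_n[\alpha^2(n)]\leq\zeta^2+\sigma_g^2\leq\mathbb{G}^2$ on $F_n$.
So $\sum_{n<N}\delta_n\geq T$ on $F_N$, and Lemma~\ref{lem:product} gives $p\,e^{T-L}\leq1$.
This is \eqref{eq:exp}.

Since $T-L\leq e^{T-L}$ and $p\leq1$,
\begin{equation}
pT\leq pL+p\,e^{T-L}\leq L+1=\log(e\,r_0^2/\varepsilon),
\end{equation}
which is \eqref{eq:poly}.
Finally, the denominator of \eqref{eq:original} equals $\Delta-\phi\eta N\leq\Delta$.
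If it is positive, \eqref{eq:poly} implies \eqref{eq:original}. \hfill$\square$

\subsection{Necessity of Conditional Moments}\label{app:examples}

The two examples here are not part of the proof.
They show that \eqref{eq:original} fails if either $\beta_n$ or $\|\g(n)\|^2$ is controlled only on average over histories.

\emph{1) Averaged air-interface error:}
Fix the SIR and let $D\geq2P_I/P_0$.
Take $F(\w)=\|\w\|^2/2$ with exact gradients, so that $c=1$ and $\sigma_g=0$.
Let $\eta=1$, $\varepsilon=3/4$, $G_n=D$, and $\w(0)=(1,0,\dots,0)^T$.
The variance of the gradient entries satisfies $V^2(n)\leq r_n^2/D$.
Since $\w(n+1)=\gK(n)-\mathbf{y}'(n)$, \eqref{eq:mse} and \eqref{eq:beta} give
\begin{equation}
\E[r_{n+1}^2]=\E[\beta_n]\leq\Big(1-\frac{1}{2D}\Big)\E[r_n^2].
\end{equation}
Hence $\E\|\g(n)\|^2\leq1$ and $\sum_n\sqrt{\E[\beta_n]}\leq4D$.
With this sum as $\beta_\Sigma$, $\mathbb{G}^2=1$, and $N=16D$, the right side of \eqref{eq:original} is positive and less than $1/D$.
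However, the run fails if the first coordinate is never retained.
This has probability $(1-1/D)^{16D}$, which tends to $e^{-16}>0$ as $D\to\infty$.
For $P_I=0$ we have $r_n\leq1$ surely, so the example then satisfies Assumption~\ref{as:grad} as stated.

\emph{2) Averaged gradient bound:}
Take $D=K=G_n=1$ and $P_I=0$, so that $\beta_n=0$.
Let $F$ be even, with $F'(w)$ equal to $w$ on $[0,2]$, to $28w-54$ on $[2,3]$, and to $10w$ on $[3,\infty)$.
Then $c=1$.
Let $\eta=1/5$, $\varepsilon=1$, and $w(0)=2$.
The gradient carries $\mathcal{N}(0,\sigma_g^2)$ noise in round $0$ and is exact afterwards.
For $n\geq1$ we have $|w(n+1)|\leq|w(n)|$, with equality if $|w(n)|\geq3$.
Consequently $\Pr\{F_N\}\geq\Pr\{|w(1)|\geq3\}>0$ for all $N$.
Moreover, $\E[F'(w(n))^2]\leq\E[F'(w(1))^2]$ for $n\geq1$, and the latter tends to $1.6^2$ as $\sigma_g\to0$.
For small $\sigma_g>0$, the averaged bound thus holds with $\zeta^2=4$ and $\mathbb{G}^2=5$, and $\phi<1$.
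The right side of \eqref{eq:original} then tends to zero as $N\to\infty$, while the left side does not.

\end{document}
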